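\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}

\title{A short proof of logarithmic sample complexity for\\ predicting ground state properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lewis, Huang, Tran, Lehner, Kueng and Preskill showed that a classical machine learning (ML) algorithm can predict ground state properties of gapped, geometrically local $n$-qubit Hamiltonians from $\mathcal{O}(\log n)$ examples.
We give a short, self-contained proof of their theorem, with the same ML model, hypotheses and running time.
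A single Gaussian average replaces the spectral flow and yields locality and smoothness together.
The required norm inequality for observables follows by expanding one product.
As a by-product, the dependence of the sample size on the error $\epsilon$ in $d$ dimensions improves from $2^{\mathcal{O}(\log^{2d+1}(1/\epsilon))}$ to $2^{\mathcal{O}(\log^{d+1}(1/\epsilon))}$.
\end{abstract}

\section{Introduction}

Ground states of quantum many-body systems are hard to compute, but their properties can sometimes be learned from data.
Huang et al.~\cite{HKTAP} proved that, at constant accuracy, polynomially many examples from a gapped phase suffice to predict local properties elsewhere in that phase.
Lewis et al.~\cite{LHT} reduced this to logarithmically many when the geometry of the system is known.

Their setting is a family of gapped, geometrically local $n$-qubit Hamiltonians
\begin{equation}
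H(x)=\sum_j h_j(\vec{x}_j),\qquad x=(\vec{x}_1,\vec{x}_2,\dots)\in[-1,1]^m,
\end{equation}
with ground states $\rho(x)$, together with an observable $O$ of norm at most one that is a sum of geometrically local terms.
The learner knows neither the $h_j$ nor $O$.
It sees noisy values of
\begin{equation}
f(x)=\Tr(O\rho(x))
\end{equation}
at points drawn from an unknown distribution, and must predict $f$ at a fresh point.
The main theorem of~\cite{LHT} says that $\ell_1$-regularized regression on local features reaches mean squared error $\epsilon$ with $\log(n)\,2^{\mathrm{polylog}(1/\epsilon)}$ examples.

Much of the original proof goes into showing that a local expectation value hardly depends on distant parameters.
This uses the spectral flow~\cite{BMNS} and a series of integral estimates for its filter function.
The proof also needs a smoothness lemma from~\cite{HKTAP}, a norm inequality obtained by tiling the lattice with shifted blocks, and external results on generalization and optimization.
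The related proofs we know of also rest on the spectral flow.
\v{S}m\'id and Bondesan~\cite{SB} use it to treat long-range interactions.
Wanner et al.~\cite{WLBDG} build on the approximation results of~\cite{LHT} to remove the factor $\log n$ under additional assumptions.
Onorati et al.~\cite{ORSW} analyze a simpler estimator, which needs state measurements and an anti-concentrated distribution, and handle gapped ground states with the techniques of~\cite{LHT}.

In this work, we prove the full theorem from textbook facts.
The main step is a bound on each partial derivative of a local expectation value.
We view the derivative as the initial value of a signal that changes slowly but has no low frequencies, and we average that signal over a Gaussian time.
There is no flow to construct, no integral to split at the light cone, and no separate smoothness estimate.
Each remaining step takes a paragraph or two, including the Lieb--Robinson bound and the analysis of the solver.

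Several ingredients are borrowed.
The ML model, the comparison vector $\w'$ below and the three-part plan come from~\cite{LHT}.
Exponential decay of the response to a local perturbation is known~\cite{DS,WH,BDFW}.
Wang and Hazzard~\cite{WH} derive it from first-order perturbation theory, as we do, and continue with complex analysis.
Gaussian filters go back to Hastings~\cite{Hastings}, and our average is a scalar form of the almost inverse Liouvillian of Bachmann et al.~\cite{BDFW}.
Both~\cite{WH} and~\cite{BDFW} treat short and long times separately, where we use one exponential moment.
Our test state for the norm inequality is a Riesz product, the classical tool for Sidon sets~\cite{Rudin}.
The statistical step adapts arguments of Greenshtein and Ritov~\cite{GR} and Chatterjee~\cite{Chatterjee}, and the solver is that of Frank and Wolfe~\cite{FW,Jaggi}.
Our contribution is the short derivation of the two quantum estimates and the direct route from them to the theorem.

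\section{ML algorithm and rigorous guarantee}

\subsection{Definitions}

We write $\norm{\cdot}$ for the operator norm and $\partial_c$ for $\partial/\partial x_c$.
Fix positive integers $d,q,R,\kappa$ and a number $0<\gamma\le1$, and put $b(r)=\kappa(1+r)^d$.
Implied constants depend only on these five numbers.
The assumptions are those of~\cite{LHT}, with the constants named.
\begin{enumerate}[(a)]
\item \emph{Geometry.} The $n\ge2$ qubits carry a known metric, and the term $h_j$ acts on a known set $\Lambda_j$ of diameter at most $R$. A ball of radius $r$ contains at most $b(r)$ qubits and meets $\Lambda_j$ for at most $b(r)$ indices $j$.
\item \emph{Hamiltonian.} Each $h_j$ is a differentiable function of $\vec{x}_j\in[-1,1]^q$, with $\norm{h_j}\le1$ and $\norm{\partial_ch_j}\le1$. The coordinate $x_c$ belongs to the term with index $j(c)$.
\item \emph{Ground state.} For every $x\in[-1,1]^m$, the lowest eigenvalue of $H(x)$ lies at least $\gamma$ below the rest of the spectrum. It may be degenerate, and $\rho(x)$ is the normalized projector onto its eigenspace.
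\item \emph{Observable.} Let $S$ be the set of Pauli strings whose support has diameter at most $R$, including the identity $I$. Then $O=\sum_{P\in S}\alpha_PP$ with real $\alpha_P$, and $\norm{O}\le1$.
\end{enumerate}
By (a), $|S|=\mathcal{O}(n)$.
Let $r_j(P)$ be the distance from $\Lambda_j$ to the support of $P$, with $r_j(I)=\infty$.
Given a radius $\delta_1$ and a mesh $\delta_2$ with $1/\delta_2$ a positive integer, define
\begin{align}
I_P&=\{c: r_{j(c)}(P)\le\delta_1\},\\
X_P&=\{x'\in[-1,1]^m:\ x'_c\in\delta_2\mathbb{Z}\text{ for }c\in I_P,\ \ x'_c=0\text{ for }c\notin I_P\}.
\end{align}
For each $x\in[-1,1]^m$ there is exactly one $x^P\in X_P$ with $-\delta_2/2<x^P_c-x_c\le\delta_2/2$ for all $c\in I_P$.
It is obtained by rounding the coordinates near $P$ and setting the others to zero.

\subsection{Feature mapping and ML model}

The feature map of~\cite{LHT} records these rounded points:
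\begin{equation}
\phi(x)_{x',P}=\mathbf{1}[x^P=x'],\qquad P\in S,\ x'\in X_P .
\end{equation}
It has $m_\phi=\sum_P|X_P|$ entries, of which exactly $|S|$ are nonzero.
Given data $\{(x_\ell,y_\ell)\}_{\ell=1}^N$ and a hyperparameter $B$, the algorithm approximately minimizes
\begin{equation}\label{eq:lasso}
L(\w)=\frac1N\sum_{\ell=1}^N(\w\cdot\phi(x_\ell)-y_\ell)^2\qquad\text{subject to }\norm{\w}_1\le B .
\end{equation}
We call a feasible $\w^*$ an \emph{$\eta$-minimizer} if $L(\w^*)$ exceeds the minimum by at most $\eta$.
The learned function is $h^*(x)=\w^*\cdot\phi(x)$.

\subsection{Rigorous guarantee}

The following is Theorem~1 of~\cite{LHT}, with an explicit exponent.

\begin{theorem}[Sample and computational complexity]\label{thm:main}
Let $0<\epsilon<1/e$ and $0<\delta<1$.
There are efficiently computable $\delta_1,\delta_2,B$ and a sample size
\begin{equation}
N=\log(n/\delta)\,2^{\mathcal{O}(\log^{d+1}(1/\epsilon))}
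\end{equation}
for which the following holds.
Let $x_1,\dots,x_N$ be independent samples from any distribution $\mathcal{D}$ on $[-1,1]^m$, with any labels satisfying $|y_\ell-\Tr(O\rho(x_\ell))|\le\epsilon$.
With probability at least $1-\delta$, every $(\epsilon/25)$-minimizer of~\eqref{eq:lasso} satisfies
\begin{equation}
\E_{x\sim\mathcal{D}}|h^*(x)-\Tr(O\rho(x))|^2\le\epsilon ,
\end{equation}
and the solver of Appendix~\ref{app:time} returns such a minimizer.
Training and prediction take time $\mathcal{O}(nN)$.
\end{theorem}

Time is counted in arithmetic operations, and the lists $I_P$ are regarded as part of the known geometry.

\section{Proof ideas}

The proof has three parts, carried out in Appendices~\ref{app:simple}, \ref{app:norm} and~\ref{app:ml}.
It uses four constants, none of which depends on $n$ or $\epsilon$:
\begin{equation}
v=2e\,b(R),\qquad \xi=\frac{4vR}{\gamma},\qquad Z=q\sum_{k\ge0}b(R+k+1)\,e^{-k/\xi},\qquad D=4^{b(3R)} .
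\end{equation}

\subsection{Simple form for ground state property}

The spectral gap enters only through the following estimate.

\begin{lemma}[Influence of one parameter]\label{lem:influence}
For every $P\in S\setminus\{I\}$, every coordinate $c$ and every $x$,
\begin{equation}
|\partial_c\Tr(P\rho(x))|\le\frac6\gamma\,e^{-2r_{j(c)}(P)/\xi}.
\end{equation}
\end{lemma}

The derivative is the value at $t=0$ of $u(t)=\Tr(e^{iHt}Pe^{-iHt}\,\partial_c\rho)$.
Locality keeps $u$ almost constant until $P$ has had time to spread to $\Lambda_{j(c)}$.
The gap forces all frequencies of $u$ to have size at least $\gamma$, so its average over that time almost vanishes.
Hence $u(0)$ is small.

It follows that replacing $x$ by $x^P$ barely changes $\Tr(P\rho(x))$, since the near coordinates move little and the far ones have little influence.

\begin{lemma}[Simple form]\label{lem:simple}
Let $\delta_1=\xi\log(1/\delta_2)$ and $\w'_{x',P}=\alpha_P\Tr(P\rho(x'))$. For every $x$,
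\begin{equation}
|f(x)-\w'\cdot\phi(x)|\le\frac{6Z\delta_2}{\gamma}\sum_{P\in S}|\alpha_P| .
\end{equation}
\end{lemma}

\subsection{Norm inequality for observables}

The sum $\sum_P|\alpha_P|$ controls both this error and $\norm{\w'}_1$.

\begin{theorem}[Pauli $1$-norm bound]\label{thm:norm}
Every observable $O=\sum_{P\in S}\alpha_PP$ satisfies $\sum_P|\alpha_P|\le D\norm{O}$.
\end{theorem}

Up to the constant, this is Theorem~2 of~\cite{LHT}; a version for bounded-degree observables is derived from an optimization algorithm in~\cite{HCP}.
As in~\cite{LHT}, we evaluate $O$ in a test state.
Ours has one factor $I\pm P$ for each member of a well-separated family of Pauli strings, which makes blocks, buffers and case distinctions unnecessary.

\subsection{Prediction error bound for the ML algorithm}

Solving~\eqref{eq:lasso} projects the vector of labels onto a convex set.
By the first two parts, the vector of true values lies close to this set.
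Projection cannot amplify the noise, so $h^*$ is close to $f$ on the sample.
The squared error is a quadratic form in $(\w,-1)$, so passing from the sample to $\mathcal{D}$ only requires its $(m_\phi+1)^2$ coefficients to concentrate.
The union bound over these coefficients produces the factor $\log n$.

\section{Outlook}

The argument uses nothing about $\rho(x)$ beyond differentiability and Lemma~\ref{lem:influence}.
Theorem~\ref{thm:main} therefore holds for any differentiable family of states with exponentially decaying influences.
The quasi-polynomial dependence on $1/\epsilon$ comes from laying a grid over $\mathcal{O}(\log^d(1/\epsilon))$ coordinates.
It would be interesting to know which additional assumptions on the $h_j$ allow polynomially many features with an equally short proof.

\appendix

\section{Simple form for ground state property}\label{app:simple}

Throughout this appendix, $P\in S\setminus\{I\}$, $r_j=r_j(P)$, $H=H(x)$ and $P(t)=e^{iHt}Pe^{-iHt}$.

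\subsection{Influence of one parameter}

We begin with the Lieb--Robinson bound~\cite{LR}.
Its standard proof~\cite{NS,HK} is included for completeness.

\begin{lemma}[Lieb--Robinson bound]\label{lem:lr}
If $A$ acts on $\Lambda_j$ and $\norm{A}\le1$, then $\norm{[A,P(t)]}\le2e^{v|t|-r_j/R}$.
\end{lemma}

\begin{proof}
Replacing $H$ by $-H$ if necessary, take $t\ge0$.
Let $C_j(t)$ be the maximum of $\norm{[A,P(t)]}$ over such $A$.
Write $k\sim j$ if $\Lambda_k$ meets $\Lambda_j$, and let $H_j=\sum_{k\sim j}h_k$.
Since $A$ commutes with $H-H_j$,
\[
\frac{d}{dt}[A,P(t)]=i\big[H-H_j,[A,P(t)]\big]+i\big[A,[H_j,P(t)]\big].
\]
Conjugation by $e^{-i(H-H_j)t}$ removes the first term and preserves norms, so
\[
C_j(t)\le C_j(0)+2\sum_{k\sim j}\int_0^tC_k(\tau)\,d\tau .
\]
There are at most $b(R)$ indices $k\sim j$, and each has $r_j\le r_k+R$.
Also $C_j(0)\le2$, and $C_j(0)=0$ unless $r_j=0$.
Thus $M(t)=\max_je^{r_j/R}C_j(t)$ obeys $M(t)\le2+v\int_0^tM(\tau)\,d\tau$.
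Gr\"onwall's inequality gives $M(t)\le2e^{vt}$.
\end{proof}

We also recall first-order perturbation theory.
By continuity of eigenvalues and assumption (c), the lowest eigenvalue cannot split or merge with another one.
The ground projector $\Pi$ thus has constant rank, and locally it is the integral of the resolvent around a fixed circle.
In particular, $\rho$ is differentiable.

Fix $x$ and $c$, and put $\rho'=\partial_c\rho$ and $V=\partial_cH=\partial_ch_{j(c)}$.
Subtract a constant from $H$ so that $H\Pi=0$ at $x$.
Let $H^+$ be the inverse of $H$ on the excited states and zero on the ground space.
Then
\begin{equation}\label{eq:pert}
[H,\rho']=[\rho,V],\qquad \rho'=-H^+V\rho-\rho VH^+ .
\end{equation}
The first identity is the derivative of $[H,\rho]=0$.
Multiplying it by $H^+$ on the left and $\Pi$ on the right gives $(I-\Pi)\rho'\Pi=-H^+V\rho$.
The two diagonal blocks of $\rho'$ vanish, as one sees by differentiating $\Pi^2=\Pi$, and the second identity follows.

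\begin{proof}[Proof of Lemma~\ref{lem:influence}]
Let $u(t)=\Tr(P(t)\rho')$ and $s=\gamma r_{j(c)}/(vR)=4r_{j(c)}/\xi$.
We must show that $|u(0)|\le(6/\gamma)e^{-s/2}$.
Let $T$ be a centered Gaussian variable with variance $s/\gamma^2$.

\emph{The signal changes slowly.}
The first identity in~\eqref{eq:pert} and cyclicity of the trace give $\dot u(t)=i\Tr([P(t),V]\rho)$.
By Lemma~\ref{lem:lr}, the trivial bound $\norm{[P(t),V]}\le2$, and $\min(1,a)\le a^{\gamma/v}$,
\[
|\dot u(t)|\le2\min\big(1,\,e^{v|t|-r_{j(c)}/R}\big)\le2e^{\gamma|t|-s}.
\]
Integrating and using $\E e^{\gamma|T|}\le2\E e^{\gamma T}=2e^{s/2}$, we obtain
\begin{equation}\label{eq:slow}
\E|u(T)-u(0)|\le\frac2\gamma\,e^{-s}\,\E e^{\gamma|T|}\le\frac4\gamma\,e^{-s/2}.
\end{equation}

\emph{Its average is small.}
The second identity in~\eqref{eq:pert} and $\rho e^{iHt}=\rho$ give
$u(t)=-2\operatorname{Re}\Tr(Pe^{-iHt}H^+V\rho)$.
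We have $\E e^{-iHT}=e^{-sH^2/(2\gamma^2)}$, and the nonzero eigenvalues of $H$ are at least $\gamma$. Hence
\begin{equation}\label{eq:avg}
|\E u(T)|\le2\,\big\lVert e^{-sH^2/(2\gamma^2)}H^+\big\rVert\le\frac2\gamma\,e^{-s/2}.
\end{equation}
Adding~\eqref{eq:slow} and~\eqref{eq:avg} proves the lemma.
\end{proof}

\subsection{Truncation and discretization in one step}

The number of coordinates within distance $r$ of $P$ is bounded by assumption (a):
\begin{equation}\label{eq:count}
|\{c:r_{j(c)}\le r\}|\le q\,b(R+r).
\end{equation}
Grouping the coordinates by $\lfloor r_{j(c)}\rfloor$ gives $\sum_ce^{-r_{j(c)}/\xi}\le Z$.

\begin{proof}[Proof of Lemma~\ref{lem:simple}]
Every coordinate satisfies $|x_c-x^P_c|\cdot e^{-r_{j(c)}/\xi}\le\delta_2$.
Indeed, both factors are at most $1$; the first is at most $\delta_2$ if $c\in I_P$, and the second is at most $\delta_2$ otherwise.
The mean value theorem on the segment from $x$ to $x^P$ and Lemma~\ref{lem:influence} now give
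\[
|\Tr(P\rho(x))-\Tr(P\rho(x^P))|\le\frac6\gamma\sum_c|x_c-x_c^P|\,e^{-2r_{j(c)}/\xi}\le\frac{6Z\delta_2}{\gamma}.
\]
For the identity string the left side is zero.
Since $\w'\cdot\phi(x)=\sum_{P\in S}\alpha_P\Tr(P\rho(x^P))$, the claim follows on multiplying by $|\alpha_P|$ and summing.
\end{proof}

\section{Norm inequality for observables}\label{app:norm}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Replacing $O$ by $-O$ if necessary, assume $\alpha_I\ge0$.
Call two distinct strings in $S\setminus\{I\}$ adjacent if their supports are within distance $R$.
A string and all its neighbors are supported in one ball of radius $3R$, so it has fewer than $D$ neighbors.
Greedy coloring therefore splits $S\setminus\{I\}$ into at most $D$ classes of pairwise non-adjacent strings.
For a class $\mathcal{C}$, put
\[
\sigma=2^{-n}\prod_{P\in\mathcal{C}}\big(I+\operatorname{sign}(\alpha_P)P\big).
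\]
The factors are positive semidefinite and act on disjoint sets of qubits, so $\sigma\ge0$.
On expanding, every product of two or more strings from $\mathcal{C}$ is a Pauli string of diameter greater than $R$.
Such a string is traceless and orthogonal to $O$.
Hence $\Tr\sigma=1$ and
\[
\norm{O}\ge\Tr(O\sigma)=\alpha_I+\sum_{P\in\mathcal{C}}|\alpha_P| .
\]
Summing over the classes finishes the proof.
\end{proof}

\section{ML algorithm and sample complexity}\label{app:ml}

\subsection{Hyperparameters and rigorous guarantee}

Let $\epsilon_1,\epsilon_2,\eta\in(0,1/e)$ denote the approximation error, the label noise and the optimization tolerance. Choose
\begin{equation}
\delta_2=\Big\lceil\frac{6DZ}{\gamma\epsilon_1}\Big\rceil^{-1},\qquad
\delta_1=\xi\log\frac1{\delta_2},\qquad
B=D\Big(1+\frac2{\delta_2}\Big)^{q\,b(R+\delta_1)} .
\end{equation}
Then $B=2^{\mathcal{O}(\log^{d+1}(1/\epsilon_1))}$.
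By~\eqref{eq:count} we have $|X_P|\le B/D$, and so $m_\phi=\mathcal{O}(nB)$.
Lemma~\ref{lem:simple} and Theorem~\ref{thm:norm} give
\begin{equation}\label{eq:witness}
\sup_x|f(x)-\w'\cdot\phi(x)|\le\epsilon_1,\qquad \norm{\w'}_1\le\sum_P|\alpha_P|\,|X_P|\le B .
\end{equation}

\begin{theorem}[Detailed form of Theorem~\ref{thm:main}]\label{thm:detailed}
Let $x_1,\dots,x_N$ be independent samples from $\mathcal{D}$, let $|y_\ell-f(x_\ell)|\le\epsilon_2$, and suppose that
\[
N\ge N_0:=\Big\lceil 18(B+2)^4\,\eta^{-2}\log\frac{4(m_\phi+1)^2}{\delta}\Big\rceil .
\]
\begin{enumerate}[(i)]
\item With probability at least $1-\delta/2$, every $\eta$-minimizer satisfies
\[
\E_{x\sim\mathcal{D}}|h^*(x)-f(x)|^2\le(\epsilon_1+\epsilon_2+\sqrt\eta)^2+\eta .
\]
\item A randomized solver running in time $\mathcal{O}(nN_0B^2/\eta)$ returns an $\eta$-minimizer with probability at least $1-\delta/2$. Evaluating $h^*$ takes time $\mathcal{O}(nB)$.
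\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\epsilon_1=\epsilon/5$, $\epsilon_2=\epsilon$, $\eta=\epsilon/25$ and $N=\lceil N_0B^2/\eta\rceil$.
This $N$ has the stated size, and both running times are $\mathcal{O}(nN)$.
Since $\sqrt\epsilon<0.61$, the error is at most $\epsilon\,[(1.2\sqrt\epsilon+0.2)^2+0.04]<\epsilon$.
\end{proof}

Taking $\eta=\epsilon_3^2/16$ with $0<\epsilon_3<1/e$ recovers the finer bound $(\epsilon_1+\epsilon_2)^2+\epsilon_3$ of~\cite[Appendix~C]{LHT}, within the sample size and time stated there.
That appendix allows the larger tolerance $\epsilon_3/2$, but the generalization bound it invokes measures the distance to the labels.
For the distance to $f$, the term $\sqrt\eta$ in (i) is necessary: if $O=0$ and all labels equal $\epsilon_2$, then the constant function $\epsilon_2+\sqrt\eta$ comes from an $\eta$-minimizer.

\subsection{Prediction error bound}

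\begin{lemma}[Sampling a quadratic form]\label{lem:sampling}
Let $\psi_1,\dots,\psi_k$ be $k\ge N_0$ independent copies of a random vector $\psi\in[-1,1]^{m_\phi+1}$.
With probability at least $1-\delta/2$, every $\z$ with $\norm{\z}_1\le B+2$ satisfies
\[
\Big|\frac1k\sum_{\ell=1}^k(\z\cdot\psi_\ell)^2-\E(\z\cdot\psi)^2\Big|\le\frac\eta3 .
\]
\end{lemma}

\begin{proof}
Let $G=\frac1k\sum_\ell\psi_\ell\psi_\ell^{\mathsf T}-\E\psi\psi^{\mathsf T}$ and $\tau=\eta/(3(B+2)^2)$.
By Hoeffding's inequality, each entry of $G$ exceeds $\tau$ in absolute value with probability at most $2e^{-k\tau^2/2}\le\delta/(2(m_\phi+1)^2)$.
If no entry does, then $|\z^{\mathsf T}G\z|\le\tau\norm{\z}_1^2\le\eta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detailed}(i)]
Identify a function with its vector of values at $x_1,\dots,x_N$, and give $\mathbb{R}^N$ the Euclidean norm $\norm{g}_N^2=\frac1N\sum_\ell g_\ell^2$.
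Let $\pi$ be the nearest-point projection onto the compact convex set $K=\{\w\cdot\phi:\norm{\w}_1\le B\}$.
Recall that $\pi$ is $1$-Lipschitz, and that
$\norm{h-\pi y}_N^2\le\norm{h-y}_N^2-\norm{\pi y-y}_N^2$ for all $h\in K$.
For $h=h^*$ the right side is at most $\eta$.
Moreover, $\norm{\pi f-f}_N\le\epsilon_1$ by~\eqref{eq:witness}. Therefore
\[
\norm{h^*-f}_N\le\norm{h^*-\pi y}_N+\norm{\pi y-\pi f}_N+\norm{\pi f-f}_N\le\sqrt\eta+\epsilon_2+\epsilon_1 .
\]
Now apply Lemma~\ref{lem:sampling} with $\psi=(\phi(x),f(x))$, $x\sim\mathcal{D}$, and $\z=(\w^*,-1)$.
It gives $\E_{x\sim\mathcal{D}}|h^*(x)-f(x)|^2\le\norm{h^*-f}_N^2+\eta/3$.
\end{proof}

\subsection{Computational time for training and prediction}\label{app:time}

\begin{proof}[Proof of Theorem~\ref{thm:detailed}(ii)]
Draw $N_0$ of the data points uniformly with replacement, and let $F(\w)$ be the mean squared loss on them.
Apply Lemma~\ref{lem:sampling} with $\psi=(\phi(x_\ell),y_\ell/2)$, $\ell$ uniform, and $\z=(\w,-2)$.
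With probability at least $1-\delta/2$, we have $|F-L|\le\eta/3$ on the ball $\norm{\w}_1\le B$.
It then suffices to minimize $F$ on this ball to within $\eta/3$.

We use the Frank--Wolfe iteration with its usual analysis~\cite{FW,Jaggi}.
Start at $\w_0=0$.
Let $\mathbf{p}_k$ minimize $\nabla F(\w_k)\cdot\mathbf{p}$ over the $2m_\phi$ vertices of the ball, and set
$\w_{k+1}=\w_k+\theta_k(\mathbf{p}_k-\w_k)$ with $\theta_k=2/(k+2)$.
Let $\Delta_k$ be the excess of $F(\w_k)$ over the minimum.
Convexity gives $\nabla F(\w_k)\cdot(\mathbf{p}_k-\w_k)\le-\Delta_k$, and we have $|(\mathbf{p}_k-\w_k)\cdot\phi(x)|\le2B$.
Expanding the square in $F$ thus yields
\[
\Delta_{k+1}\le(1-\theta_k)\Delta_k+4B^2\theta_k^2 .
\]
By induction, $\Delta_k\le16B^2/(k+2)$ for $k\ge1$, so $\lceil48B^2/\eta\rceil$ steps suffice.

Locating the $|S|$ nonzero entries of $\phi(x)$ takes $\mathcal{O}(\sum_P(1+|I_P|))=\mathcal{O}(nB)$ operations.
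This bounds the prediction time, and the features of the subsample cost $\mathcal{O}(nN_0B)$ in total.
Each step then costs $\mathcal{O}(N_0|S|+m_\phi)=\mathcal{O}(nN_0)$, which gives the training time $\mathcal{O}(nN_0B^2/\eta)$.
\end{proof}

\end{document}
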